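\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\supp}{\mathrm{supp}}

\title{On the size of the permutant measures representing\\ linear group equivariant operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group equivariant non-expansive operators (GENEOs) are used as components of neural networks. When a group $G$ acts transitively on $n$ points, every linear GENEO is a sum of permutations weighted by a permutant measure of total variation at most $1$. The appeal of this representation is that the sum may have far fewer than $|G|$ terms. In this paper we ask how many terms are needed. If the bound on the total variation is dropped, $n^3$ terms always suffice, and the exponent $3$ is optimal. If it is kept, the arithmetic mean alone requires at least $(|G|/n)^{1/\lceil\log_2 n\rceil}$ terms, and at least $e^{-5n}\sqrt{|G|}$ terms. These bounds are essentially attained by the affine groups over $\F_2$ and by the symmetric groups, respectively. For nilpotent groups we determine the transition between the two behaviors: for $0<\beta\le 1/2$, the largest groups for which $|G|^\beta$ terms suffice satisfy $\log|G|=n^{\eta(\beta)+o(1)}$, where $\eta$ is the binary entropy function. Extremal groups are obtained from Reed--Muller codes.
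\end{abstract}

\section*{Introduction}

Equivariant operators are a standard way of building known symmetries into a learning system. Those that are also non-expansive, called GENEOs, were proposed in \cite{BFGQ} as elementary components of networks, and this has motivated a search for methods to construct them. One method uses \emph{permutants}, i.e., sets of permutations of the signal domain $X$ that are preserved under conjugation by the equivariance group $G$ \cite{CFQ18}.

Bocchi, Botteghi, Brasini, Frosini and Quercioli \cite{BBBFQ} proved that a weighted version of this method is complete. If $X$ is finite and $G$ is transitive, each linear group equivariant operator (GEO) has the form $\varphi\mapsto\sum_h\mu(h)\,\varphi h^{-1}$ for a conjugation invariant signed measure $\mu$. The linear GENEOs are exactly the operators for which $\mu$ can be chosen with total variation at most $1$. Conti, Frosini and Quercioli \cite{CFQ26} have recently obtained a version for operators between different domains, with arbitrary maps in place of permutations.

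In both papers an important motivation is that the support of $\mu$ can be much smaller than $G$. This is illustrated by examples, but the representation theorems do not say whether the saving is available for a prescribed operator. We are thus led to the following question: \emph{how small can the support be, if we want to represent any given linear GEO or GENEO?}

We show that the answers for GEOs and GENEOs are very different. Set $n=|X|$, and let $s_t(G)$ be the least support size that suffices for each linear GENEO when the total variation may be as large as $t$. The value $t=\infty$ corresponds to the theorem of \cite{BBBFQ} on GEOs, and $t=1$ to the one on GENEOs. For every transitive group we prove that
\[
s_\infty(G)\le n^3,\qquad
\left(\frac{|G|}{n}\right)^{1/\lceil\log_2 n\rceil}\le s_1(G)\le n|G|,\qquad
s_t(G)\ge e^{-5n}|G|^{1/(t+1)},
\]
and we show that the exponent in each of these bounds is optimal. In particular, $s_1(G)$ is quasi-polynomial in $n$ if and only if $|G|$ is, and for groups of superexponential order we have $s_1(G)\ge|G|^{1/2-o(1)}$. This square root bound fails for smaller groups. Among nilpotent groups with $\log|G|=n^{\alpha+o(1)}$, $0<\alpha\le1$, the best exponent of $|G|$ turns out to be the number $\beta\le1/2$ whose binary entropy is $\alpha$.

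To our knowledge, the only earlier lower bound on the size of finite permutants is the one for weakly versatile groups in \cite{BBBFQ}, extending \cite{CFQ18}, and it never exceeds $n$. Without conjugation invariance the question has a classical answer, since $(n-1)^2+1$ permutations suffice for every doubly stochastic matrix \cite{MR}. That symmetry can force a linear description to be large is known from extended formulations of polytopes \cite{Ya,KPT}. As in that work we estimate indices of stabilizers, but here the group is an arbitrary transitive one. A different cost, the number of elements of $G$ needed to enforce symmetry by averaging, is studied in \cite{TW}.

Section~\ref{setting} fixes the notation and gives two basic lemmas. Section~\ref{geo} deals with GEOs (Theorem~\ref{thmcubic}) and Section~\ref{geneo} with GENEOs (Theorem~\ref{thmgeneral}). Sections~\ref{large} and~\ref{nilpotent} contain the sharp bounds for groups of large order (Theorem~\ref{thmlarge}) and for nilpotent groups (Theorem~\ref{thmentropy}). Section~\ref{example} works out the example of unordered data, and Section~\ref{discussion} states what remains open.

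\section{Mathematical setting}\label{setting}

Throughout the paper $X$ is a set with $n\ge2$ elements, $\Aut(X)$ is its group of permutations, and $G$ is a \emph{transitive} subgroup of $\Aut(X)$. Composition is written as a product. The space $\R^X$ has the maximum norm, $I$ is its identity operator, and $\one_x$, $\one_X$ are the indicator functions of $\{x\}$ and $X$. We write $S_m$, $\Alt(m)$ and $C_m$ for the symmetric, alternating and cyclic groups of degree $m$.

\subsection{Operators and permutant measures}

A map $F:\R^X\to\R^X$ is a \emph{GEO} if $F(\varphi g)=F(\varphi)g$ for all $\varphi\in\R^X$ and $g\in G$, and a \emph{GENEO} if it is also non-expansive. For linear $F$ we set $b_F(x,y):=F(\one_x)(y)$. The \emph{mean} is the linear GENEO $M$ with $b_M\equiv1/n$.

A \emph{permutant} is a subset of $\Aut(X)$ preserved under conjugation by $G$. A \emph{permutant measure} is a function $\mu:\Aut(X)\to\R$ with $\mu(ghg^{-1})=\mu(h)$ for all $g\in G$ and $h\in\Aut(X)$. Its total variation is $\|\mu\|:=\sum_h|\mu(h)|$. It defines the linear GEO $F_\mu:=\sum_h\mu(h)P(h)$, where $P(h)\varphi:=\varphi h^{-1}$. Since $P(h)\one_x=\one_{h(x)}$, the equality $F=F_\mu$ means that
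\begin{equation}\label{marginal}
b_F(x,y)=\sum_{h:\,h(x)=y}\mu(h)\qquad\text{for all }x,y\in X.
\end{equation}

An \emph{orbital} is an orbit $O$ of $G$ on $X\times X$. By transitivity there are at most $n$ orbitals, and each point occurs $|O|/n$ times in each coordinate of $O$. Let $E_O$ be the operator with $b_{E_O}=n/|O|$ on $O$ and $b_{E_O}=0$ elsewhere. Its matrix is doubly stochastic, so by the Birkhoff--von Neumann theorem $O$ contains the graph of a permutation. A linear map $F$ is a GEO exactly when $b_F$ is constant on orbitals, i.e., when $F=\sum_Oc_OE_O$. In this case its norm is $\max_y\sum_x|b_F(x,y)|=\sum_O|c_O|$.

\subsection{The size of a representation}

\begin{defn}
For a linear GENEO $F$ and $t\in[1,\infty]$, let $s_t(F)$ be the least value of $|\supp(\mu)|$ over all permutant measures $\mu$ with $F_\mu=F$ and $\|\mu\|\le t$. We set $s_t(G):=\max_Fs_t(F)$.
\end{defn}

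These numbers are well defined by \cite[Theorem 3]{BBBFQ}. For upper bounds we use the averaging argument of that paper, in the following form.

\begin{lem}\label{lemupper}
Let $H$ be a permutant. Assume that each orbital $O$ contains the graph of a permutation $h_O$ such that $P(h_O)=\sum_{f\in H}a_O(f)P(f)$, with $\sum_f|a_O(f)|\le t$. Then $s_t(G)\le|H|$.
\end{lem}

\begin{proof}
The average of $P(gh_Og^{-1})$ over $g\in G$ is a GEO whose matrix is doubly stochastic and vanishes outside $O$. Hence it equals $E_O$. Averaging $a_O$ in the same way, we get a permutant measure $\mu_O$ supported in $H$, with $F_{\mu_O}=E_O$ and $\|\mu_O\|\le t$. A linear GENEO $\sum_Oc_OE_O$ is then represented by $\sum_Oc_O\mu_O$, whose total variation is at most $t$.
\end{proof}

For $h\in\Aut(X)$ set $G_h:=\{g\in G:gh=hg\}$, so that the conjugation orbit of $h$ has $|G:G_h|$ elements. Note that an element of $G_h$ fixes $x$ if and only if it fixes $h(x)$. Our lower bounds for finite $t$ come from different choices of $\rho$ in the next lemma.

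\begin{lem}\label{lemlower}
Let $F$ be a linear GENEO with $F(\one_X)=\one_X$, let $1\le t<\infty$, and let $\rho:X\times X\to[0,\infty)$. Then a permutation $h$ exists such that $|G:G_h|\le s_t(F)$ and
\[
\sum_x\rho(x,h(x))\ge\frac{2}{t+1}\sum_{x,y}\rho(x,y)\,b_F(x,y).
\]
\end{lem}

\begin{proof}
Take $\mu$ attaining $s_t(F)$. From $F(\one_X)=\one_X$ we get $\sum_f\mu(f)=1$, so the positive part of $\mu$ has mass at most $(t+1)/2$. Choose $h\in\supp(\mu)$ maximizing $\sum_x\rho(x,h(x))$. By (\ref{marginal}),
\[
\sum_{x,y}\rho(x,y)\,b_F(x,y)=\sum_f\mu(f)\sum_x\rho(x,f(x))\le\frac{t+1}{2}\sum_x\rho(x,h(x)).
\]
Finally, $\supp(\mu)$ contains the conjugation orbit of $h$.
\end{proof}

\subsection{Chains of partitions}

A \emph{chain of length $d$} is a sequence $\B_0,\dots,\B_d$ of $G$-invariant partitions of $X$, each strictly finer than the preceding one, going from $\B_0=\{X\}$ to the partition into points. Each block $B\in\B_{i-1}$ contains the same number $m_i\ge2$ of blocks of $\B_i$, which we call its \emph{children}. Thus $n=m_1\cdots m_d$, and $n_i:=|\B_i|$ satisfies $n_i\le2^{i-d}n$.

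The stabilizer of $B$ in $G$ induces a transitive group $L_B$ on the children of $B$. Up to permutation isomorphism, $L_B$ depends only on $i$. If the chain is maximal, i.e., no partition can be inserted into it, then all the groups $L_B$ are primitive.

\section{Size of the representations of linear GEOs}\label{geo}

We begin by showing that small supports are always available when large weights are allowed.

\begin{thm}\label{thmcubic}
Let $\ell\ge3$ be an integer. If $t\ge4\lceil(n-1)/(\ell-1)\rceil-3$, then $s_t(G)\le n^\ell$. In particular $s_{2n}(G)\le n^3$, and every linear GEO is represented by a permutant measure whose support has at most $n^3$ elements.
\end{thm}

It is classical that the permutations moving at most three points span all permutation matrices (cf.\ \cite{FM}). We need a version of this fact that controls the coefficients.

\begin{lem}\label{lemsplit}
Assume that at most one point is moved by both $f$ and $f'$. Then permutations $\tau,\tau'$ exist such that each of $\tau,\tau',\tau\tau'$ moves at most three points and
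\[
P(ff')=P(f)+P(f')+P(\tau\tau')-P(\tau)-P(\tau').
\]
\end{lem}

\begin{proof}
Choose $z$ so that no other point is moved by both permutations. The function $(P(f')-I)\varphi$ is supported on the points moved by $f'$, and $P(f)-I$ annihilates $\one_y$ whenever $f(y)=y$. Therefore
\[
(P(f)-I)(P(f')-I)\varphi=\bigl(\varphi(f'^{-1}(z))-\varphi(z)\bigr)\bigl(\one_{f(z)}-\one_z\bigr).
\]
Let $\tau$ exchange $z$ and $f(z)$, and let $\tau'$ exchange $z$ and $f'^{-1}(z)$; either may be the identity. The points moved by $\tau$ are moved by $f$, and those moved by $\tau'$ are moved by $f'$. So the displayed formula applies to $\tau,\tau'$, with the same right-hand side. Expanding the two left-hand sides gives the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmcubic}]
The permutations moving at most $\ell$ points form a permutant $H$, and $|H|\le n^\ell$. Given $h\in\Aut(X)$, list the points as $x_1,\dots,x_n$ by reading the cycles of $h$ one after the other. Then $h=\sigma_1\cdots\sigma_{n-1}$, where $\sigma_i$ is either the identity or $(x_i\ x_{i+1})$.

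Collecting consecutive factors in groups of at most $\ell-1$, we write $h=f_1\cdots f_q$ with $f_j\in H$ and $q=\lceil(n-1)/(\ell-1)\rceil$. At most one point is moved by both $f_1\cdots f_{j-1}$ and $f_j$. By applying Lemma~\ref{lemsplit} $q-1$ times, we express $P(h)$ as a combination of operators $P(f)$, $f\in H$, whose coefficients have absolute sum at most $1+4(q-1)$. Lemma~\ref{lemupper} gives the first claim. For the others, take $\ell=3$ and recall that each linear GEO is a multiple of a linear GENEO.
\end{proof}

The exponent $3$ cannot be lowered, whatever the weights.

\begin{ex}
Let $X$ be the disjoint union of sets $X_0,X_1,X_2$ of size $m\ge6$, and let $G=S_m\wr C_3$. Consider the orbital $O=\bigcup_iX_i\times X_{i+1}$, with indices modulo $3$, and assume that $F_\mu=E_O$. Set
\[
\kappa(h):=|X_0\cap h^{-1}(X_1)|-|X_1\cap h^{-1}(X_0)|.
\]
By (\ref{marginal}) we have $\sum_h\mu(h)\kappa(h)=m$, so $\kappa(h)\ne0$ for some $h\in\supp(\mu)$. Since $\kappa$ vanishes on any permutation preserving one of the $X_i$, the three sets $Z_i:=\{x\in X_i:h(x)\notin X_i\}$ are non-empty.

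If $Z_i\ne X_i$ for all $i$, then $h$ has at least $\prod_i\binom{m}{|Z_i|}\ge m^3$ conjugates under $S_m^3$. If $Z_i=X_i$ for some $i$, a permutation supported in $X_i$ fixes $h(X_i)$ pointwise, so it commutes with $h$ only if it is trivial. Then $h$ has at least $m!\ge m^3$ conjugates. Hence $s_\infty(G)\ge n^3/27$.
\end{ex}

\section{Size of the representations of linear GENEOs}\label{geneo}

When the total variation is bounded, the size of the support controls the order of the group.

\begin{thm}\label{thmgeneral}
For $1\le t<\infty$ and every positive integer $k$,
\begin{equation}\label{order}
|G|\le s_t(M)^k\;n^{1+\lfloor(n-1)(t/(t+1))^k\rfloor}.
\end{equation}
Moreover,
\[
\left(\frac{|G|}{n}\right)^{1/\lceil\log_2n\rceil}\le s_1(M)\le s_1(G)\le n|G|.
\]
\end{thm}

The proof merges orbits in rounds, as in Bor\r{u}vka's spanning tree algorithm, and then imitates the usual bound on the number of automorphisms of a group with few generators.

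\begin{proof}
We choose permutations $h_1,\dots,h_k$ in turn. Let $c_j$ be the number of orbits of $\langle h_1,\dots,h_j\rangle$ on $X$, with $c_0=n$. Once $h_1,\dots,h_j$ are chosen, denote by $\Omega(x)$ the orbit of $x$. Set $\rho(x,y):=1/|\Omega(x)|$ if $y\notin\Omega(x)$, and $\rho(x,y):=0$ otherwise. Then
\[
\sum_{x,y}\rho(x,y)\,b_M(x,y)=\sum_\Omega\left(1-\frac{|\Omega|}{n}\right)=c_j-1.
\]
For any $h$, the sum $\sum_x\rho(x,h(x))$ is at most the number of orbits that $h$ does not preserve. By Lemma~\ref{lemlower} we can thus choose $h_{j+1}$ with $|G:G_{h_{j+1}}|\le s_t(M)$, in such a way that at least $2(c_j-1)/(t+1)$ orbits are not preserved. Each of these is merged with at least one other orbit, so $c_{j+1}\le c_j-(c_j-1)/(t+1)$. By induction,
\[
c_k-1\le(n-1)\left(\frac{t}{t+1}\right)^k.
\]

The subgroup $K:=G_{h_1}\cap\dots\cap G_{h_k}$ has index at most $s_t(M)^k$ in $G$. Its elements commute with $\langle h_1,\dots,h_k\rangle$, and so they are determined by their values at one point of each orbit. Hence $|K|\le n^{c_k}$, which proves (\ref{order}).

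For $t=1$ and $k=\lceil\log_2n\rceil$ the integer part in (\ref{order}) is zero, and we obtain the lower bound on $s_1(M)$. For the upper bound, choose a permutation $h_O$ with graph in $O$ for each orbital, and apply Lemma~\ref{lemupper} to the union of their conjugation orbits.
\end{proof}

Both ends of this range occur.

\begin{ex}
Let $G$ be the full affine group of $X=\F_2^q$. There are two orbitals, and each contains the graph of a translation. The translations form a permutant, so $s_1(G)\le n$. On the other hand, $|G|=n\prod_{i=0}^{q-1}(2^q-2^i)>n^{q+1}/4$. The inequality $|G|\le n\,s_1(G)^{\lceil\log_2n\rceil}$ is therefore sharp up to a factor $4$.
\end{ex}

\begin{ex}
Let $G=C_2\wr C_k$, with $k\ge2$, act on the union of $k$ pairs $X_0,\dots,X_{k-1}$, and let $O=\bigcup_iX_i\times X_{i+1}$, with indices modulo $k$. A measure with $F_\mu=E_O$ and $\|\mu\|\le1$ has total mass $1$, so it is non-negative. By (\ref{marginal}), each $h$ in its support takes every $X_i$ to $X_{i+1}$. An element of $C_2^k$ commuting with $h$ must then flip all the pairs or none. It follows that $s_1(G)\ge2^{k-1}=|G|/n$.
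\end{ex}

Theorems~\ref{thmcubic} and~\ref{thmgeneral} also determine the worst case for intermediate values of $t$, up to a constant in the exponent.

\begin{cor}\label{cortradeoff}
If $n\ge9$ and $1\le t\le n$, then $s_t(G)\le n^{7n/t}$ for every transitive $G$, while $s_t(S_n)\ge n^{n/(20t)}$.
\end{cor}

\begin{proof}
Set $\ell=\lceil5n/t\rceil+1\le7n/t$. Then $(n-1)/(\ell-1)\le t/5\le\lfloor(t+3)/4\rfloor$, so Theorem~\ref{thmcubic} applies. For the second claim take $k=\lceil2(t+1)\rceil\le5t$ in (\ref{order}). Since $(t/(t+1))^k\le e^{-2}$ and $n!\ge n^{n/2}$, we get $s_t(S_n)^k\ge n^{n/2-1-n/e^2}\ge n^{n/4}$.
\end{proof}

\section{Groups of large order}\label{large}

When $|G|$ is superexponential in $n$, the logarithm in the exponent of Theorem~\ref{thmgeneral} can be replaced by a constant.

\begin{thm}\label{thmlarge}
For $1\le t<\infty$ we have $s_t(M)\ge e^{-5n}\,|G|^{1/(t+1)}$.
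\end{thm}

We will see in Proposition~\ref{propsym} that the exponent $1/(t+1)$ is optimal for every $t$. The proof uses two known results.

\begin{lem}[Praeger and Saxl \cite{PS}]\label{lemPS}
A primitive group of degree $m$ that does not contain $\Alt(m)$ has order less than $4^m$.
\end{lem}

\begin{lem}[Scott \cite{Sc}]\label{lemScott}
Let $T$ be a finite non-abelian simple group, and let $D\le T^k$ project onto each factor. Then the factors can be partitioned into sets $J_1,\dots,J_u$ so that $D=D_1\times\dots\times D_u$, where $D_j\le T^{J_j}$ projects isomorphically onto each factor in $J_j$.
\end{lem}

Fix a maximal chain. Let $N_i$ be the kernel of the action of $G$ on $\B_i$, so that $N_0=G$ and $N_d$ is trivial. The group $Q_i:=N_{i-1}/N_i$ embeds in $\prod_{B\in\B_{i-1}}L_B$. For $h\in\Aut(X)$, let $R_i(h)$ be the image of $G_h\cap N_{i-1}$ in $Q_i$. Then
\begin{equation}\label{product}
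|G|=\prod_{i=1}^d|Q_i|,\qquad|G:G_h|=\prod_{i=1}^d|Q_i:R_i(h)|.
\end{equation}
We call the index $i$ \emph{large} if $m_i\ge7$, $Q_i$ is non-trivial, and $L_B\supseteq\Alt(m_i)$ for $B\in\B_{i-1}$. If $i$ is not large, then $|Q_i|\le4^{n_i}$, by Lemma~\ref{lemPS} and because $m!\le4^m$ for $m\le6$.

The permutation $h$ need not respect the chain. The next lemma shows that it nevertheless constrains $Q_i$ at every large index.

\begin{lem}\label{lemlevel}
For each large $i$ there are a set $Y_i$ with $|Y_i|\le n_i$ and a surjection $\pi_i:X\to Y_i$ with fibers of equal size, having the following properties. Set $w_i:=|Y_i|\ln m_i$, and let $\theta_i(h)$ be the proportion of points $x$ with $\pi_i(h(x))\ne\pi_i(x)$. Then $|Q_i|\le4^{n_i}e^{w_i}$, and for every $h\in\Aut(X)$
\[
\ln|Q_i:R_i(h)|\ge\frac12\,w_i\,\theta_i(h)-|Y_i|\ln\frac{en}{|Y_i|}.
\]
\end{lem}

\begin{proof}
Write $m=m_i$. The projection of $Q_i$ to $L_B$ is normal in $L_B$. It is non-trivial for some $B\in\B_{i-1}$, and hence for all of them by transitivity. So it contains $\Alt(m)$.

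Let $D$ be the subgroup of elements of $Q_i$ all of whose projections are even. It is normal in $G/N_i$ and has index at most $2^{n_{i-1}}$ in $Q_i$. Since it contains the commutator subgroup of $Q_i$, it projects onto each copy of $\Alt(m)$. Lemma~\ref{lemScott} gives $D=D_1\times\dots\times D_u$, with $D_j\cong\Alt(m)$ and $u\le n_{i-1}$. On the children of a given block exactly one $D_j$ acts non-trivially. This action is equivalent to the natural one, because for $m\ge7$ all automorphisms of $\Alt(m)$ come from $S_m$.

Let $Y=Y_i$ be the set of subgroups of $D$ that are stabilizers of blocks of $\B_i$. They are obtained by replacing one factor $D_j$ with one of its $m$ point stabilizers. Hence $|Y|=um\le n_i$. The group $G$ acts on $Y$ by conjugation, and $D$ acts faithfully, with orbits of size $m$. Let $\pi=\pi_i$ take $x$ to the stabilizer of its block. This map is onto and commutes with $G$, so all its fibers have size $\lambda:=n/|Y|$. From $|D|=(m!/2)^u$ we obtain
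\[
(m/e)^{|Y|}\le|D|\le m^{|Y|},
\]
and the bound on $|Q_i|$ follows.

Now consider the directed multigraph on $Y$ having one arc from $\pi(x)$ to $\pi(h(x))$ for each $x\in X$. All in-degrees and out-degrees equal $\lambda$, so its connected components are strongly connected. At least $\theta_i(h)|Y|$ vertices have an outgoing arc that is not a loop. The number $c$ of components is therefore at most $|Y|(1-\theta_i(h)/2)$.

The group $D\cap R_i(h)$ preserves this multigraph. Choose a root in each component, and a spanning tree directed away from it. For an element of $D\cap R_i(h)$ there are at most $m$ possible images of each root. Once the image of a vertex is known, there are at most $\lambda$ possible images of each of its successors in the tree. Thus $|D\cap R_i(h)|\le m^c\lambda^{|Y|}$, and
\[
|Q_i:R_i(h)|\ge|D:D\cap R_i(h)|\ge m^{\theta_i(h)|Y|/2}\,(e\lambda)^{-|Y|}.\qedhere
\]
\end{proof}

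\begin{proof}[Proof of Theorem~\ref{thmlarge}]
In this proof $\sum'$ denotes summation over the large indices. Set $W:=\sum'w_i$. Since $n_1+\dots+n_d\le2n$, the bounds on the orders $|Q_i|$ give
\begin{equation}\label{W}
\ln|G|\le W+4n\ln2.
\end{equation}
Let $\rho(x,y)$ be the sum of $w_i/n$ over the large $i$ with $\pi_i(x)\ne\pi_i(y)$. Then
\[
\sum_{x,y}\rho(x,y)\,b_M(x,y)=\sum\nolimits'w_i\left(1-\frac1{|Y_i|}\right)=W-\sum\nolimits'\ln m_i\ge W-\ln n.
\]
Lemma~\ref{lemlower} provides a permutation $h$ with $|G:G_h|\le s_t(M)$ and $\sum'w_i\theta_i(h)\ge2(W-\ln n)/(t+1)$.

The function $y\mapsto y\ln(en/y)$ increases on $(0,n]$, and $|Y_i|\le2^{i-d}n$. Hence
\[
\sum\nolimits'|Y_i|\ln\frac{en}{|Y_i|}\le n\sum_{j\ge0}2^{-j}(1+j\ln2)=(2+2\ln2)n.
\]
By combining (\ref{product}), Lemma~\ref{lemlevel} and (\ref{W}), and using $t\ge1$, we conclude that
\[
\ln s_t(M)\ge\frac{W-\ln n}{t+1}-(2+2\ln2)n\ge\frac{\ln|G|}{t+1}-(2+4\ln2)n-\frac{\ln n}{2}.
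\]
The statement follows, since $2+4\ln2<4.8$ and $\ln n<0.4\,n$.
\end{proof}

\section{Nilpotent groups}\label{nilpotent}

Theorem~\ref{thmlarge} gives no information when $|G|\le2^n$. In this section we find the best exponent in this range for a class of groups that includes the nilpotent ones.

We say that a chain is \emph{cyclic} if all its groups $L_B$ are cyclic. Iterated wreath products of cyclic groups have cyclic chains. So does every transitive nilpotent group, because a primitive nilpotent group has prime order. We denote the binary entropy function by
\[
\eta(\beta):=-\beta\log_2\beta-(1-\beta)\log_2(1-\beta).
\]

\begin{thm}\label{thmentropy}
Let $0<\beta\le1/2$.
\begin{enumerate}
\item If $G$ has a cyclic chain and $s_1(G)\le|G|^\beta$, then $\log_2|G|\le n^{\eta(\beta)}\log_2n$.
\item For every sufficiently large power $n$ of $2$ there is a transitive $2$-group $G$ of degree $n$ with $s_1(G)\le|G|^\beta$ and $\log_2|G|=n^{\eta(\beta)+o(1)}$.
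\end{enumerate}
\end{thm}

In order to prove the first part, we distribute $\log_2|G|$ over the points of $X$ by means of the usual series of point stabilizers. Given a linear order on $X$, let $2^{w(x)}$ be the size of the orbit of $x$ under the subgroup of $G$ fixing every $y<x$. Then $0\le w(x)\le\log_2n$ and $\sum_xw(x)=\log_2|G|$. Therefore $p:=w/\log_2|G|$ is a probability distribution on $X$, and
\begin{equation}\label{flat}
\max_xp(x)\le\frac{\log_2n}{\log_2|G|}.
\end{equation}

\begin{lem}\label{lemorder}
If $F$ is a linear GENEO with $F(\one_X)=\one_X$, then for every linear order on $X$
\[
\frac{\log_2s_1(F)}{\log_2|G|}\ge\sum_xp(x)\sum_{y<x}b_F(x,y).
\]
\end{lem}

\begin{proof}
For $h\in\Aut(X)$, define $w'$ like $w$, with $G_h$ in place of $G$. Clearly $w'\le w$. If $h(x)<x$, then $w'(x)=0$, since an element of $G_h$ fixing $h(x)$ fixes $x$. Hence
\[
\log_2|G:G_h|=\sum_x\bigl(w(x)-w'(x)\bigr)\ge\sum_{x:\,h(x)<x}w(x).
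\]
Now apply Lemma~\ref{lemlower} with $t=1$, taking $\rho(x,y)=w(x)$ for $y<x$ and $\rho(x,y)=0$ otherwise.
\end{proof}

We will also use the elementary properties of the Shannon entropy $\mathrm{Ent}$, measured in bits \cite{CT}.

\begin{proof}[Proof of Theorem~\ref{thmentropy}]
1. Fix a cyclic chain and an index $i$. Choose $B\in\B_{i-1}$, a generator $\gamma$ of $L_B$, and points $x,y\in B$ such that $\gamma$ takes the child containing $x$ to the child containing $y$. Let $O_i$ be the orbital of $(x,y)$. The pairs of $O_i$ inside $B$ are the images of $(x,y)$ under the stabilizer of $B$. Since $L_B$ is abelian, their children are related by the same $m_i$-cycle $\gamma$. By transitivity the same description holds in every block of $\B_{i-1}$. We can therefore label the children of each such block by $0,\dots,m_i-1$, so that along every pair of $O_i$ the label decreases by $1$ modulo $m_i$.

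After doing this for all $i$, we identify each point $x$ with its string of labels $(x_1,\dots,x_d)$ and order $X$ lexicographically. If $(x,y)\in O_i$, then $x$ and $y$ share their first $i-1$ labels, and $y<x$ exactly when $x_i\ne0$. Lemma~\ref{lemorder}, applied to $E_{O_i}$, gives
\[
p(\{x:x_i\ne0\})\le\beta\qquad\text{for every }i.
\]
Let $p_i$ be the distribution of $x_i$ under $p$. As $\eta$ increases on $[0,1/2]$, we have $\mathrm{Ent}(p_i)\le\eta(\beta)+\beta\log_2(m_i-1)$. The inequalities $m_i-1\le m_i^2/4$ and $2\beta\le\eta(\beta)$ then yield $\mathrm{Ent}(p_i)\le\eta(\beta)\log_2m_i$. By (\ref{flat}) and the subadditivity of entropy,
\[
\log_2\frac{\log_2|G|}{\log_2n}\le\mathrm{Ent}(p)\le\sum_{i=1}^d\mathrm{Ent}(p_i)\le\eta(\beta)\log_2n.
\]

2. Let $X=\F_2^q\times\F_2$, with $q$ large, and set $r:=\lfloor\beta q\rfloor-1\ge1$. Let $V$ be the Reed--Muller code of the polynomial functions $\F_2^q\to\F_2$ of degree at most $r$. Its dimension is
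\[
k=\sum_{j\le r}\binom qj=2^{(\eta(\beta)+o(1))q}.
\]
The maps $(v,\varepsilon)\mapsto(v+a,\varepsilon+f(v))$, with $a\in\F_2^q$ and $f\in V$, form a transitive group $G$ of order $2^{q+k}$. Thus $\log_2|G|=n^{\eta(\beta)+o(1)}$.

An affine function can take arbitrary values at two distinct points. Hence, for each $a\ne0$, all the pairs $((v,\varepsilon),(v+a,\varepsilon'))$ form one orbital. It contains the graph of $h_a:(v,\varepsilon)\mapsto(v+a,\varepsilon)$. The two remaining orbitals are the graphs of the identity and of $(v,\varepsilon)\mapsto(v,\varepsilon+1)$, and these permutations commute with $G$.

An element of $G$ commutes with $h_a$ whenever its function $f$ satisfies $f(v+a)=f(v)$ for all $v$. This is true of every polynomial in $q-1$ independent linear forms vanishing at $a$. Therefore
\[
\log_2|G:G_{h_a}|\le\sum_{j\le r}\left(\binom qj-\binom{q-1}{j}\right)=\sum_{j\le r}\frac jq\binom qj\le\frac rq\,k.
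\]
Lemma~\ref{lemupper} gives $\log_2s_1(G)\le q+1+\beta k-k/q$. For large $q$ this is at most $\beta k\le\beta\log_2|G|$.
\end{proof}

In particular, $s_1(G)\ge|G|^{1/2-o(1)}$ for nilpotent groups with $\log|G|=n^{1-o(1)}$. This square root bound extends to all transitive groups having a long enough chain.

\begin{prop}\label{propdepth}
Assume that $G$ has a chain of length $d$, not necessarily cyclic, and set $\Delta:=\ln\bigl(n\log_2n/\log_2|G|\bigr)$. Then $s_1(G)\ge|G|^{1/2-\sqrt{\Delta/(2d)}}$.
\end{prop}

\begin{proof}
Label the children of each block of $\B_{i-1}$ by $0,\dots,m_i-1$ arbitrarily, and order $X$ lexicographically. Let $F_i$ be the linear GENEO for which $b_{F_i}(x,\cdot)$ is the uniform distribution on the points sharing a block with $x$ in $\B_{i-1}$ but not in $\B_i$. By Lemma~\ref{lemorder}, $\log_2s_1(G)/\log_2|G|$ is at least the expectation of $x_i/(m_i-1)$ under $p$.

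By (\ref{flat}), the relative entropy of $p$ with respect to the uniform distribution is at most $\Delta$, in natural units. By the subadditivity of entropy, some marginal $p_i$ has relative entropy at most $\Delta/d$. The function $x_i/(m_i-1)$ takes values in $[0,1]$ and has uniform mean $1/2$. Pinsker's inequality shows that its expectation under this $p_i$ is at least $1/2-\sqrt{\Delta/(2d)}$.
\end{proof}

\section{How support can be traded for total variation on unordered data}\label{example}

Let us now consider signals whose entries have no preferred order, so that $G=S_n$. In this case Theorem~\ref{thmlarge} is matched by explicit measures.

\begin{prop}\label{propsym}
Uniformly in $t\in[1,\infty)$, we have $\ln s_t(S_n)=\dfrac{\ln n!}{t+1}+O(n)$.
\end{prop}

\begin{proof}
Only the upper bound remains to be proved. The linear GENEOs are the operators $aI+bE$ with $|a|+|b|\le1$, where $E$ corresponds to the orbital of pairs of distinct points. For $2\le\ell\le n$, let $H_\ell$ be the conjugacy class of the permutations that move exactly $\ell$ points and are products of disjoint transpositions, together with one $3$-cycle if $\ell$ is odd. Then $|H_\ell|\le2^n\ell^{(\ell+3)/2}$.

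The uniform probability measure $\nu_\ell$ on $H_\ell$ satisfies $F_{\nu_\ell}=(1-\ell/n)I+(\ell/n)E$. So
\[
E=\frac n\ell\,F_{\nu_\ell}-\left(\frac n\ell-1\right)I,
\]
and this representation has total variation $2n/\ell-1$. For $\ell=\max\{2,\lceil2n/(t+1)\rceil\}$ this is at most $t$. Hence $s_t(S_n)\le1+|H_\ell|$, whose logarithm is at most $n\ln n/(t+1)+O(n)$.
\end{proof}

The same measures represent the mean, since $M=\frac{n-1}{\ell}F_{\nu_\ell}-\left(\frac{n-1}{\ell}-1\right)I$. The following table describes these representations for $n=101$, where $|G|\approx9.4\cdot10^{159}$.

\begin{center}
\begin{tabular}{c|c|c}
points moved $\ell$ & total variation & size of the support\\ \hline
$100$ & $1$ & $\approx2.8\cdot10^{80}$\\
$50$ & $3$ & $\approx1.2\cdot10^{61}$\\
$10$ & $19$ & $\approx1.8\cdot10^{16}$\\
$2$ & $99$ & $5051$
\end{tabular}
\end{center}

All four measures define the same operator. In the first row its non-expansiveness can be read from the weights, while in the other rows it depends on cancellation.

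\section{Discussion}\label{discussion}

We have shown that the two representation theorems of \cite{BBBFQ} have very different costs. For GEOs, a single permutant of at most $n^3$ elements serves all operators and all transitive groups. For GENEOs, no transitive group of more than quasi-polynomial order admits small supports for all operators, as long as the total variation stays bounded. Enlarging the group thus reduces the number of parameters of a permutant measure, but eventually forces even the mean to have a huge support.

These lower bounds concern the representation and not the cost of evaluating the operator, which is always given by an $n\times n$ matrix. They also rely on the use of permutations. In the setting of \cite{CFQ26}, where arbitrary maps are allowed, the mean is represented by the $n$ constant maps.

One case is not settled. For arbitrary transitive groups with $\log|G|=n^{\alpha+o(1)}$, $0<\alpha<1$, our lower bound on $\log s_1(G)/\log|G|$ is only of order $1/\log n$, whereas for nilpotent groups the exact limit is the number $\beta\le1/2$ with $\eta(\beta)=\alpha$. We do not know whether the first part of Theorem~\ref{thmentropy} remains true, up to a factor $n^{o(1)}$, without the assumption of a cyclic chain.

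\end{document}
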